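# A Short Proof for Enumerating Minimal Hitting Sets Parameterized by Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Listing the minimal hitting sets of a hypergraph, or the minimal dominating sets of a graph, is a recurring task in data management. Kenig and Mizrahi showed that both can be done with fixed-parameter-linear delay, after preprocessing that is single-exponential in the treewidth. We give a short, self-contained proof of their result, with slightly better bounds. As in their work, a tree decomposition of width $w$ is part of the input. For an $n$-vertex graph we obtain delay $O(n)$ after preprocessing in time $O(nw^2\,60^w)$. For a hypergraph with $n$ vertices and $m$ hyperedges, given a decomposition of its incidence graph, we obtain delay $O(n+m)$ after preprocessing in time $O((n+m)w^2\,12^w)$. The proof expresses minimality by one counting equation, checks this equation with one table per bag, and runs nested loops over the tables.

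## 1 Introduction

A *transversal*, or *hitting set*, of a hypergraph is a set of vertices that meets every hyperedge. It is *minimal* if none of its proper subsets is a transversal. The problem Trans-Enum asks for all minimal transversals. In databases it appears, for example, as the search for the minimal keys of a relation [6]. Two close relatives are Cover-Enum, which asks for the minimal sets of hyperedges that cover all vertices, and Dom-Enum, which asks for the minimal dominating sets of a graph.

The output can be exponentially large, so one measures the *delay* between solutions, possibly after a preprocessing phase. For general hypergraphs, Fredman and Khachiyan [8] achieved quasi-polynomial total time. For hypergraphs whose incidence graph has treewidth $w$, Eiter, Gottlob and Makino [7] achieved a delay that is polynomial for each fixed $w$, with a degree that grows with $w$.

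Kenig and Mizrahi [11] moved the exponential dependence on $w$ into the preprocessing. Their main theorem solves Dom-Enum with preprocessing time $O(nw8^{2w})$, delay $O(nw)$ and space $O(n8^{2w})$. As a corollary, they solve Trans-Enum and Cover-Enum with preprocessing time $O((n+m)w5^{2w})$, delay $O((n+m)w)$ and space $O((n+m)5^{2w})$. Their algorithm receives a tree decomposition with its input [11, Section 5], and so does ours.

**Overview of approach.** The proof in [11] reduces hypergraphs to graphs and performs a backtrack search over eight vertex labels. The search needs a procedure that updates labels and a test that recognizes extendable labelings. To support the test, a nice tree decomposition is converted into a disjoint-branch one with copies of vertices, and a dynamic program treats each type of node and each label.

We reduce in the other direction, from graphs to hypergraphs. Each vertex and each hyperedge then needs only one of two labels, and minimality becomes a single equation that counts the neighbors labeled $1$. We add up these counts along an ordinary binary tree decomposition, using the same rule at every node. The result is an acyclic join with exactly one answer per minimal transversal. After one bottom-up pass, nested loops list its answers without ever reaching a dead end. This proves the following.

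**Theorem 1.** *Let $G$ be an $n$-vertex graph, given with a tree decomposition of width $w\ge1$. After preprocessing in time $O(nw^2\,60^w)$, the minimal dominating sets of $G$ can be enumerated with delay $O(n)$ and total space $O(nw\,60^w)$.*

**Theorem 2.** *Let $\mathcal H$ be a hypergraph with $n$ vertices and $m$ hyperedges, given with a tree decomposition of width $w\ge1$ of its incidence graph. After preprocessing in time $O((n+m)w^2\,12^w)$, the minimal transversals (or the minimal edge covers) of $\mathcal H$ can be enumerated with delay $O(n+m)$ and total space $O((n+m)w\,12^w)$.*

Since $w\,60^w=O(8^{2w})$ and $w\,12^w=O(5^{2w})$, these statements imply the time, delay and space bounds of Theorem 1 and Corollary 2 of [11].

**Relation to earlier work and to meta-theorems.** Our ingredients are known, and the contribution is their short combination.

- Kenig and Mizrahi [11] avoid duplicates by distinguishing vertices dominated once from vertices dominated at least twice. We use the same distinction, and our two counters play the role of their two vertex copies.
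- Golovach et al. [9] earlier used canonical certificates of minimality for graphs of bounded linear MIM-width.
- Capped neighbor counts are standard in dynamic programming on tree decompositions; see Telle and Proskurowski [14].
- Our last step is the semijoin reduction of Yannakakis [15], followed by the enumeration method of Bagan, Durand and Grandjean [3]. Rote [13] uses similar pruning and nested loops to list the minimal dominating sets of a tree with linear delay.

The enumeration versions of Courcelle's theorem [1, 2, 4] give linear delay for fixed $w$, but do not supply the explicit bounds above. Counting constraints like ours can also be compiled into circuits by the general method of de Colnet, Szeider and Zhang [5], in time $2^{O(w)}$ times a polynomial. Our proof relies on none of these results.

**Organization.** Section 2 fixes notation, and Section 3 reduces all three problems to Trans-Enum. Section 4 gives the counting equation. Section 5 builds the tables, and Section 6 enumerates from them and proves both theorems.

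## 2 Preliminaries and Notation

A *hypergraph* $\mathcal H$ consists of a finite set $V$ of vertices and a finite indexed family $\mathcal E$ of subsets of $V$, its hyperedges. Repeated and empty hyperedges are allowed. The *incidence graph* $I(\mathcal H)$ is the bipartite graph with sides $V$ and $\mathcal E$ in which $v$ is adjacent to $e$ when $v\in e$. We call vertices and hyperedges together *elements*.

In a graph $G$, the closed neighborhood $N[v]$ consists of $v$ and its neighbors. A set of vertices is *dominating* if it meets $N[v]$ for every $v$.

A *tree decomposition* (TD) of a graph is a rooted tree in which each node $t$ has a *bag* $\chi(t)$ of vertices of the graph, subject to two conditions:

- Both ends of each edge lie in a common bag.
- For each vertex $x$, the nodes whose bags contain $x$ form a nonempty connected subtree. We write $\mathrm{top}(x)$ for its highest node.

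The *width* is the largest bag size minus one. We assume, as usual, that the given TD has a linear number of nodes. This can be arranged in time linear in its size, by merging each node into its parent whenever the parent's bag contains its own. Every remaining node, other than the root, is then the top node of some vertex.

We use the RAM model with unit-cost pointer operations. An enumeration outputs each solution once, and its delay includes the time before the first output and after the last.

## 3 From Dom-Enum to Trans-Enum

Exchanging the two sides of $I(\mathcal H)$ turns edge covers into transversals and leaves the TD unchanged. For domination we use the standard closed-neighborhood hypergraph (see, e.g., [10]).

**Lemma 3.** *Let $G$ have a TD of width $w$. Let $\mathcal H$ have the vertices of $G$ and one hyperedge $e_v=N[v]$ for each vertex $v$. The minimal dominating sets of $G$ are the minimal transversals of $\mathcal H$. Moreover, $I(\mathcal H)$ has a TD on the same tree in which each bag holds at most $w+1$ vertices and at most $w+1$ hyperedges.*

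*Proof.* The dominating sets of $G$ are, by definition, the transversals of $\mathcal H$. Add $e_v$ to every bag that contains $v$. The bags containing any given element are then connected. If $u\in e_v$, then $u$ equals $v$ or is adjacent to it, so some bag contains $u$, $v$ and $e_v$. ∎

## 4 Overview of the Algorithm

Fix a hypergraph $\mathcal H$ with $n$ vertices and $m$ hyperedges. We label a vertex $1$ if it is chosen and $0$ otherwise. We label a hyperedge $1$ if it is hit once and $2$ if it is hit at least twice.

**Definition 4 (Valid labeling).** A *labeling* $h$ gives each vertex a value in $\{0,1\}$ and each hyperedge a value in $\{1,2\}$. For an element $x$, let $d(x)$ be the number of its neighbors in $I(\mathcal H)$ with label $1$, and let

$$
\mathrm{cap}_x(j)=\begin{cases}\min(j,\,h(x))&\text{if $x$ is a vertex,}\\ \min(j,\,2)&\text{if $x$ is a hyperedge.}\end{cases}
$$

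The labeling is *valid* if every element $x$ satisfies

$$
\mathrm{cap}_x(d(x))=h(x).\tag{1}
$$

**Example 5.** Take the hyperedges $e=\{a,b\}$ and $f=\{b,c\}$. Choosing only $b$, with $h(e)=h(f)=1$, gives a valid labeling. Choosing $a$ and $b$ forces $h(e)=2$. Then $d(a)=0$, so (1) fails at the redundant vertex $a$.

**Lemma 6.** *The map $h\mapsto\{v\in V:h(v)=1\}$ is a bijection from the valid labelings to the minimal transversals.*

*Proof.* Fix the set $S$ of vertices labeled $1$. At a hyperedge $e$, equation (1) reads $h(e)=\min(|e\cap S|,2)$. These equations have a solution with labels in $\{1,2\}$ exactly when $S$ is a transversal, and the solution is then unique.

Consider this solution. At a vertex outside $S$, equation (1) reads $0=0$. At a vertex $v\in S$, it says that $v$ lies in a hyperedge labeled $1$. This means that $e\cap S=\{v\}$ for some $e$, or equivalently that $S\setminus\{v\}$ is not a transversal. Supersets of transversals are transversals, so this holds for all $v\in S$ exactly when $S$ is minimal. ∎

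It remains to enumerate the valid labelings. The next two sections do so within the following bounds.

**Proposition 7.** *Suppose that $\mathcal H$ is given with a TD of $I(\mathcal H)$ of width $k\geq 1$. Let $K$ be the maximum over all bags of $5^a12^b$, where $a$ and $b$ count the vertices and the hyperedges in the bag. After preprocessing in time $O((n+m)k^2K)$, the minimal transversals can be enumerated with delay $O(n+m)$ and total space $O((n+m)kK)$.*

## 5 Preprocessing for Enumeration

We first make the TD binary. Add a new root with an empty bag, replace each node having more than two children by a binary tree of copies of itself, and fill all missing child positions with new empty leaves. The tree still has $O(n+m)$ nodes. The root and the leaves have empty bags, and each inner node $t$ has exactly two children $t_1,t_2$.

Next, *place* each edge $xy$ of $I(\mathcal H)$ at one node whose bag contains both ends. The lower of $\mathrm{top}(x)$ and $\mathrm{top}(y)$ will do, because it lies on the upward paths from a common bag to both top nodes. Each node receives $O(k^2)$ edges. These steps take time $O((n+m)k^2)$.

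### 5.1 Rows and Selections

We compute $\mathrm{cap}_x(d(x))$ by adding contributions from the leaves upward. For each element of a bag, a row records its label and the capped contributions of the two subtrees.

**Definition 8 (Row).** A *row* of a node $t$ gives each $x\in\chi(t)$ a triple $(h(x),c_1(x),c_2(x))$, consisting of a label and two *counters*. The allowed triples are:

| $x$ | allowed triples | number |
|---|---|---|
| vertex | $(0,0,0)$, and $(1,i,j)$ with $i,j\in\{0,1\}$ | $5$ |
| hyperedge | $(1,0,0)$, $(1,0,1)$, $(1,1,0)$, and $(2,i,j)$ with $i,j\in\{0,1,2\}$ | $12$ |

Let $\ell_t(x)$ be the number of edges $xy$ placed at $t$ with $h(y)=1$. The *total* of $x$ in the row is

$$
c(x)=\mathrm{cap}_x\bigl(c_1(x)+c_2(x)+\ell_t(x)\bigr).
$$

Each node thus has at most $K$ rows. The root and the leaves have a single, empty, row.

**Definition 9 (Selection).** Let $r$ be a row of $t$, and let $r'$ be a row of its child $t_i$, with labels $h'$ and totals $c'$. We say that $r'$ *fits* $r$ if:

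- **(F1)** $h'(x)=h(x)$ and $c'(x)=c_i(x)$ for all $x\in\chi(t)\cap\chi(t_i)$;
- **(F2)** $c_i(x)=0$ for all $x\in\chi(t)\setminus\chi(t_i)$;
- **(F3)** $c'(x)=h'(x)$ for all $x\in\chi(t_i)\setminus\chi(t)$.

A *selection* chooses one row for every node, so that the row of each child fits the row of its parent.

**Lemma 10.** *Reading off the labels is a bijection from the selections to the valid labelings.*

*Proof.* The bags containing an element are connected, so by (F1) a selection gives that element the same label everywhere. Hence each selection defines a labeling. Now fix a labeling $h$. We show that exactly one selection has these labels if $h$ is valid, and that none does otherwise.

Let $d_t(x)$ count the edges $xy$ with $h(y)=1$ that are placed in the subtree rooted at $t$. At an inner node, $d_t=d_{t_1}+d_{t_2}+\ell_t$.

For the moment, let the counters be arbitrary nonnegative integers. Conditions (F1) and (F2) define the counters of a node from the totals of its children, so they have exactly one solution. By induction from the leaves, this solution satisfies

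$$
c_i(x)=\mathrm{cap}_x(d_{t_i}(x))\quad\text{and}\quad c(x)=\mathrm{cap}_x(d_t(x))\qquad\text{for all }x\in\chi(t).\tag{2}
$$

Indeed, if $x\in\chi(t_i)$, the first equation follows from (F1) and the induction hypothesis. Otherwise $x$ occurs in no bag of the subtree of $t_i$, so $d_{t_i}(x)=0$ and the equation is (F2). The second equation follows from the first, because capping a summand does not change the capped sum.

The root bag is empty, so (F3) applies to each element $x$ exactly once, namely when $t_i=\mathrm{top}(x)$. All edges incident with $x$ are placed in the subtree of this node. By (2), condition (F3) for $x$ is therefore equation (1). So (F3) holds everywhere if and only if $h$ is valid.

Finally, if $h$ is valid, the resulting triples are allowed. By (2), the counters are at most $h(x)$ for a vertex and at most $2$ for a hyperedge. This settles every case except a hyperedge labeled $1$, and there $c_1(x)+c_2(x)\le d(x)=1$. ∎

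### 5.2 Removing Dead Rows

Working upward, call a row $r$ of $t$ *live* if every child of $t$ has a live row that fits $r$. In particular, the row of a leaf is live. Let $L_i(r)$ be the list of live rows of $t_i$ that fit $r$.

**Lemma 11.** *All live rows $r$, with pointers to their lists $L_1(r)$ and $L_2(r)$, can be computed in time $O((n+m)k^2K)$ and space $O((n+m)kK)$.*

*Proof.* Suppose that the children of $t$ have been processed. For each child $t_i$, take its live rows that satisfy (F3), a condition that does not involve the parent's row. Group them in a trie by their labels and totals on $\chi(t)\cap\chi(t_i)$.

Now generate the rows $r$ of $t$. If $r$ violates (F2) for $t_i$, then $L_i(r)$ is empty. Otherwise $L_i(r)$ is the group whose key is prescribed by (F1), or is empty if there is no such group. Keep $r$, with pointers to the two groups, if both lists are nonempty.

Each row needs $O(k^2)$ time for its totals, $O(k)$ time for trie operations, and $O(k)$ space. There are $O((n+m)K)$ rows in all. ∎

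## 6 Correctness and Analysis of the Enumeration Algorithm

List the nodes as $u_1,\dots,u_M$, with parents before their children, and keep a pointer $r[u]$ to the current row of each node $u$. If the row of the root $u_1$ is not live, stop. Otherwise let $r[u_1]$ point to that row and call `Enum(2)`.

```
Enum(j):
    if j > M:
        print the set of vertices v that have label 1 in r[top(v)]
    else:
        let u_j be the i-th child of t
        for each row r' in L_i(r[t]):
            r[u_j] := r'
            Enum(j+1)
```

*Proof of Proposition 7.* By induction from the leaves, every row of a selection is live. The loops try each live row that fits the parent's current row exactly once. Hence the print statement is reached exactly once for each selection. By Lemmas 10 and 6, the algorithm prints every minimal transversal exactly once, and nothing else.

Every current row is live, so no loop runs over an empty list. Consequently, between two outputs the algorithm returns from at most $M$ calls and then enters at most $M$ calls, at constant cost each. The same bound holds before the first output and after the last. Printing takes time $O(n)$ if we store the position of each $v$ in the bag of $\mathrm{top}(v)$. Since $M=O(n+m)$, the delay is $O(n+m)$.

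The recursion uses $O(M)$ additional space, and Lemma 11 gives the remaining bounds. ∎

*Proof of Theorem 1.* Apply Proposition 7 to the hypergraph and the TD of Lemma 3, which can be built in time $O(nw^2)$. Here $m=n$, $k\le 2w+1$ and $K\le5^{w+1}12^{w+1}=60^{w+1}$. ∎

*Proof of Theorem 2.* Apply Proposition 7 with $k=w$ and $K\le12^{w+1}$. For edge covers, first exchange the two sides of the incidence graph. ∎

## 7 Conclusion

The theorem of Kenig and Mizrahi and its corollary both follow from equation (1) and a single family of tables. The proof needs no nice or disjoint-branch decomposition, no label updates and no extension test during enumeration. It also removes the factor $w$ from the delay.

If no decomposition is supplied, Korhonen's algorithm [12] finds one of width at most $2w+1$ for an $n$-vertex graph of treewidth $w$, in time $2^{O(w)}n$. Our delay bounds are then unchanged, but the bases $60$ and $12$ are replaced by larger constants. We have not tried to optimize these bases.
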